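# Stretching the ellipse: an accelerated rate for the method of ellipcenters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Method of Ellipcenters (ME) moves to the center of an ellipse fitted to two gradients. On a quadratic with condition number $\kappa$, the ellipse used so far leads to a number of iterations of order $\kappa\log(1/\varepsilon)$, and this cannot be improved for that ellipse. We show that another choice among the same admissible ellipses brings the count down to $O(\sqrt\kappa\log(1/\varepsilon))$, with no momentum and at the same cost per iteration. An adaptive version needs no information on the spectrum and uses at most $12\sqrt\kappa\log_2(32/\varepsilon)$ iterations. Given bounds on the spectrum, we obtain an explicit linear rate $1-4\sqrt{3/\kappa}+O(1/\kappa)$, which is smaller than the best known rate of ME for every $\kappa>1$. No choice of ellipses can improve the logarithm of this rate by a factor larger than $2/\sqrt3$. The acceleration carries over asymptotically to smooth strongly convex functions that are twice differentiable at the minimizer.

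## 1 Introduction

We study how fast the Method of Ellipcenters (ME) of Behling, Corrêa Aquines, Ferreira Zanatta and Guigues [1] can be when its ellipse is well chosen. Let $f:\mathbb R^n\to\mathbb R$ be differentiable and strongly convex, with minimizer $x^*$. At $x^k\ne x^*$, ME finds the unique $t_k>0$ for which $y^k=x^k-t_k\nabla f(x^k)$ satisfies $f(y^k)=f(x^k)$. If the gradients at these two points are parallel, $x^{k+1}$ is the midpoint. Otherwise $x^{k+1}$ is the center of an ellipse $E_k$ through $x^k$ and $y^k$ such that:

- **ME1** $E_k$ lies in the plane $\Pi_k=x^k+\operatorname{span}\{\nabla f(x^k),\nabla f(y^k)\}$;
- **ME2** $\nabla f(x^k)$ is normal to $E_k$ at $x^k$;
- **ME3** $\nabla f(y^k)$ is normal to $E_k$ at $y^k$.

We call such ellipses *admissible*. They form a one-parameter family.

Our main concern is the quadratic
$$f(x)=\tfrac12x^TAx-b^Tx+c,\tag{1}$$
where $A$ is symmetric with eigenvalues $0<\lambda_1\le\dots\le\lambda_n$. Let $[\mu,L]$, with $0<\mu<L$, contain the eigenvalues, and put
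$$\kappa=\frac L\mu,\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
In [1], $E_k$ is the level curve of $f$ in $\Pi_k$, whose center minimizes $f$ over $\Pi_k$. The main theorem there states that
$$f(x^{k+1})-f(x^*)\le\eta^k\,(f(x^1)-f(x^*))\quad\text{with }\eta\le1-1/\kappa,$$
and the complexity of ME is proposed for further study.

Behling, Guigues and Oviedo [3] lowered this rate to
$$\eta_0=\frac{(\kappa-1)^4}{(\kappa^2+6\kappa+1)^2}=1-\frac{16}\kappa+O(\kappa^{-2}).$$
They also introduced variants with relaxation and momentum, whose proved rates are no better than $\eta_0$. For nonquadratic $f$, the authors of ME showed in [2] that the admissible centers form a half-line, and proved the rate $1-1/\kappa^2$ for the best point on it. Bello-Cruz [4] minimizes over the whole plane $\Pi_k$ and obtains a global rate of at most $((\kappa-1)/(\kappa+1))^2$ and an asymptotic rate of at most $\eta_0$.

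As noted in [4], on quadratics the method of [1] is Forsythe's optimum 2-gradient method [5], and $\eta_0$ is attained. A better worst-case rate therefore requires a different ellipse. We select one by imposing a lower bound on the step along the half-line of centers, and we prove the following.

1. With bounds $\mu,L$ available, $f(x^{k+1})-f(x^*)\le C\eta^k(f(x^1)-f(x^*))$ for every $\eta$ larger than
$$\eta_*=\left(\frac{\sqrt{3\kappa+1}-2}{\sqrt{3\kappa+1}+2}\right)^{4}\left(\frac{\sqrt{3\kappa+1}+1}{\sqrt{3\kappa+1}-1}\right)^{2}=1-\frac{4\sqrt3}{\sqrt\kappa}+O(\kappa^{-1}),\tag{2}$$
where $C$ depends only on $\kappa$ and $\eta$ (Theorem 3.3). For a prescribed number $N$ of iterations we get the explicit factor $4q^{2N}$ (Theorem 3.5).
2. With no spectral information, as in [1], relative accuracy $\varepsilon$ is reached within $12\sqrt{\lambda_n/\lambda_1}\log_2(32/\varepsilon)$ iterations (Theorem 3.7).
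3. We have $\eta_*<\eta_0$ and $\eta_*\le q^{2\sqrt3}$ for all $\kappa>1$, while a classical bound shows that no choice of ellipses has a worst-case rate below $q^4$ (Propositions 3.8 and 3.9).

Several ingredients come from earlier work. Acceleration by Chebyshev step lengths is due to Young [6], and Gonzaga and Schneider [7] combined Chebyshev roots with Cauchy steps. Step lengths that follow an equilibrium measure appear in Pronzato and Zhigljavsky [8] and in Altschuler and Parrilo [9]. Prescribing one root of a restart polynomial is the idea of the Radau–Lanczos method [10]. The measure we use comes from Lorentz's incomplete polynomials [11, 12], and comparing successive decreases of $f$ is a known restart device [13].

The difficulty specific to ME is that an iteration amounts to two gradient steps, of which only one can be prescribed. The other is dictated by ME1–ME3 and depends nonlinearly on the iterate. Our main tool, Lemma 2.4, compares it with a step of length $1/L$ in a family of weighted norms that is rich enough to follow the long steps.

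Section 2 gives the algorithm and the comparison lemma. Section 3 contains the convergence analysis, and Section 4 evaluates the rates. Section 5 treats nonquadratic functions and lists open questions.

We write $\|x\|_A^2=\langle x,Ax\rangle$, $R(x)=\|x\|_A^2/\|x\|^2$, $\Delta(x)=f(x)-f(x^*)$ and $e^k=x^k-x^*$. For (1) we have $\Delta(x^k)=\frac12\|e^k\|_A^2$ and $\nabla f(x^k)=Ae^k$. The Chebyshev polynomial of degree $m$ is denoted by $T_m$, and
$$T_m\Big(\frac{\kappa+1}{\kappa-1}\Big)=\frac{q^m+q^{-m}}2.\tag{3}$$

## 2 Method of ellipcenters with stretched ellipses

### 2.1 Algorithm

The method is driven by numbers $h_k\ge0$, which we call *thresholds*. We state it for any differentiable strongly convex $f$.

---

**Stretched method of ellipcenters (SME)**

**Inputs:** $x^1\in\mathbb R^n$, thresholds $h_1,h_2,\dots$, and $k=1$.

**Step 1.** Put $g^k=\nabla f(x^k)$. Stop if $g^k=0$.

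**Step 2.** Find $t_k>0$ such that $y^k=x^k-t_kg^k$ satisfies $f(y^k)=f(x^k)$. Write $\nabla f(y^k)=-\gamma_kg^k+w^k$ with $w^k\perp g^k$, and put
$$z^k=\frac{x^k+y^k}2,\qquad\omega_k=\frac{\|w^k\|^2}{\|g^k\|^2},\qquad d^k=-w^k-\frac{\omega_k}{2\gamma_k}g^k.$$

**Step 3.** Put $\underline v_k=0$ if $2h_k\le t_k$, and otherwise
$$\underline v_k=\frac{h_k(2h_k-t_k)}{h_k\omega_k+2(2h_k-t_k)}.\tag{4}$$
If $w^k=0$, set $x^{k+1}=z^k$. Otherwise set
$$x^{k+1}=z^k+v_kd^k,\qquad v_k=\operatorname{argmin}\{f(z^k+vd^k):v\ge\underline v_k\}.$$
Increase $k$ by one and return to Step 1.

---

Here $\gamma_k>0$, because $f(x^k)>f(y^k)+\langle\nabla f(y^k),x^k-y^k\rangle$. If the method stops, all later iterates are taken equal to $x^*$. With $h_k\equiv0$, SME is the method of [2], and on quadratics that of [1]. The only addition is the scalar (4).

### 2.2 Properties of the algorithm

We first check that SME is a method of ellipcenters. The following lemma is part of [2, Lemma 3.7], and we include a short proof. The index $k$ is omitted in the proofs of this section.

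**Lemma 2.1.** *If $w^k\neq0$ and $v>0$, then $z^k+vd^k$ is the center of an admissible ellipse.*

*Proof.* Give the point $z+\xi\frac t2g+\zeta d$ of $\Pi$ the coordinates $(\xi,\zeta)$, so that $x$ and $y$ are $(\pm1,0)$. With $\rho=\omega/(\gamma tv)>0$, the ellipse
$$\xi^2+\rho(\zeta-v)^2=1+\rho v^2$$
contains both points and has center $z+vd$. Its tangent vectors at $(\pm1,0)$ have coordinates $(\pm\rho v,1)$. They equal $-w$ at $x$ and $-w-(\omega/\gamma)g$ at $y$, and these are orthogonal to $g$ and to $-\gamma g+w$, respectively. ∎

From here until Section 5, $f$ is the quadratic (1). Then $t_k=2/R(g^k)$, $\gamma_k=1$ and $w^k=2g^k-t_kAg^k=2\nabla f(z^k)$. In particular, $w^k=0$ exactly when $g^k$ is an eigenvector of $A$, and in that case $x^{k+1}=x^*$. If $w^k\ne0$, then
$$v_k=\max\{\bar v_k,\underline v_k\},\qquad\bar v_k=\frac{\|w^k\|^2}{2\|d^k\|_A^2}>0,\tag{5}$$
where $\bar v_k$ minimizes $f(z^k+vd^k)$ over $v\in\mathbb R$. Thus Lemma 2.1 applies. Since $g^{k+1}=\frac12w^k+v_kAd^k$, an iteration costs two products with $A$.

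We now factor an iteration into two gradient steps.

**Lemma 2.2.** *If $w^k\ne0$, then $e^{k+1}=(I-\alpha_kA)(I-\beta_kA)e^k$, where*
$$\frac1{\lambda_n}\le\beta_k\le\frac1{R(g^k)}$$
*and either $\alpha_k=h_k$ or $h_k\le\alpha_k=1/R\big((I-\beta_kA)g^k\big)$.*

*Proof.* Put $r=R(g)=2/t$ and $r'=\|Ag\|^2/\|g\|_A^2$. Expanding $\|w\|^2$ gives $\omega=2tr'-4$, so $r'>r$. Substituting $w=2g-tAg$ in the definition of $d$ gives $d=t(A-r'I)g$. Hence
$$z+vd-x^*=p_v(A)e,\qquad p_v(\lambda)=1-\frac\lambda r+vt\,\lambda(\lambda-r').$$

For $v>0$ we have $p_v(0)=1$, $p_v(r)<0$ and $p_v(r')<0$. The roots of $p_v$ therefore satisfy $0<\theta(v)<r<r'<\theta'(v)$. As $v$ increases, $p_v$ decreases on $(0,r')$ and increases on $(r',\infty)$, so both roots are decreasing functions of $v$.

If $2h>t$, then $1/h<r$, and solving $p_v(1/h)=0$ for $v$ gives (4). Thus
$$\theta(\underline v)=1/h\quad\text{whenever }2h>t.\tag{6}$$

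The points of $\Pi$ are $x^*+p(A)e$ with $\deg p\le2$ and $p(0)=1$. The minimizer of $f$ on $\Pi$ is characterized by
$$\langle g,p(A)g\rangle=\langle Ag,p(A)g\rangle=0.\tag{7}$$
The first equation determines $p$ from its coefficient of $\lambda^2$, and every $p_v$ satisfies it. So the minimizer lies on the line $z+\mathbb Rd$, and $p_{\bar v}$ satisfies (7). Writing $\bar\theta<\bar\theta'$ for the roots of $p_{\bar v}$, we deduce
$$\langle g,(A-\bar\theta'I)(A-\bar\theta I)^2g\rangle=\langle g,(A-\bar\theta I)(A-\bar\theta'I)^2g\rangle=0.$$
Since $g$ is not an eigenvector, this says that
$$\bar\theta'=R\big((A-\bar\theta I)g\big)\le\lambda_n,\qquad\bar\theta=R\big((A-\bar\theta'I)g\big).\tag{8}$$

Take $\alpha=1/\theta(v)$ and $\beta=1/\theta'(v)$ with $v=\max\{\bar v,\underline v\}$. The bounds on $\beta$ follow from $r<\theta'(v)\le\bar\theta'\le\lambda_n$.

If $\underline v>\bar v$, then $\alpha=h$ by (6). Otherwise $v=\bar v$, and (8) gives $\alpha=1/R((I-\beta A)g)$. In this case $\alpha\ge h$. Indeed, either $h\le t/2=1/r<\alpha$, or (6) applies and $\theta(\bar v)\le\theta(\underline v)=1/h$. ∎

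For a function $W$ on $[\mu,L]$, set
$$\mathcal E_W(e)=\tfrac12\langle e,AW(A)e\rangle,$$
so that $\mathcal E_1(e^k)=\Delta(x^k)$. We call $W$ a *weight* if it is nonnegative and nonincreasing. The next lemma, a form of Chebyshev's sum inequality, says that lengthening a gradient step up to the Cauchy step is beneficial for all weights at once.

**Lemma 2.3.** *Let $W$ be a weight, $e\ne0$, $g=Ae$, and $0\le\alpha'\le\alpha''\le1/R(g)$. Then*
$$\mathcal E_W\big((I-\alpha''A)e\big)\le\mathcal E_W\big((I-\alpha'A)e\big).$$

*Proof.* Let $r=R(g)$ and let $g_i$ be the coordinates of $g$ in an orthonormal eigenbasis of $A$. For $\alpha\le1/r$,
$$
\begin{aligned}
-\frac{d}{d\alpha}\mathcal E_W\big((I-\alpha A)e\big)&=\sum_iW(\lambda_i)(1-\alpha\lambda_i)g_i^2\\
&\ge\sum_iW(\lambda_i)\Big(1-\frac{\lambda_i}r\Big)g_i^2\ \ge\ W(r)\sum_i\Big(1-\frac{\lambda_i}r\Big)g_i^2=0.
\end{aligned}
$$
The second inequality holds because $(W(\lambda_i)-W(r))(r-\lambda_i)\ge0$. ∎

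**Lemma 2.4 (Comparison).** *Let $W$ and $V$ be weights with $(1-h_k\lambda)^2W(\lambda)\le V(\lambda)$ on $[\mu,L]$, and put $\widetilde V(\lambda)=(1-\lambda/L)^2V(\lambda)$. Then*
$$\mathcal E_W(e^{k+1})\le\mathcal E_{\widetilde V}(e^k)\le\mathcal E_V(e^k).$$

*Proof.* We may assume $e^{k+1}\ne0$, so that Lemma 2.2 applies. With $\tilde e=(I-\beta A)e$,
$$\mathcal E_W\big((I-\alpha A)\tilde e\big)\le\mathcal E_W\big((I-hA)\tilde e\big)\le\mathcal E_V(\tilde e)\le\mathcal E_V\big((I-A/L)e\big)=\mathcal E_{\widetilde V}(e).$$
The first inequality is trivial if $\alpha=h$, and otherwise it is Lemma 2.3 at $\tilde e$. The second is the assumption on $V$. The third is Lemma 2.3 at $e$, since $1/L\le\beta\le1/R(g)$. Finally, $\widetilde V\le V$. ∎

## 3 Convergence analysis

By Lemma 2.4, $k$ iterations of SME should be compared with a polynomial that has $k$ roots at $L$ and $k$ roots $1/h_j$ at our disposal. To place the free roots we need two classical facts. The first is the uniform version of Weyl's theorem [14, Chapter 1, Section 5], in which braces denote the fractional part.

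**Proposition 3.1 (Weyl).** *If $\phi$ is continuous on $[0,1]$, then*
$$\frac1m\sum_{j=l+1}^{l+m}\phi(\{j\sqrt2\})\longrightarrow\int_0^1\phi\quad\text{as }m\to\infty,$$
*uniformly over the integers $l\ge0$.*

The second concerns the measure
$$d\nu(\sigma)=\frac2{\pi\sigma}\sqrt{\frac{\sigma-1/4}{1-\sigma}}\,d\sigma,\qquad\tfrac14<\sigma<1,$$
from the theory of incomplete polynomials [12]. We verify what we need directly. Put
$$a=\frac\kappa{\kappa-1},\qquad\Phi(\xi)=\log|\xi|+\int\log|\xi-\sigma|\,d\nu(\sigma).$$

**Lemma 3.2.** *The measure $\nu$ has mass one, and $2(\Phi(\xi)-\Phi(a))\le\log\eta_*$ for $0<\xi\le1$. Moreover,*
$$\log\frac1{\eta_*}=\int_1^a\frac4\xi\sqrt{\frac{\xi-1/4}{\xi-1}}\,d\xi.\tag{9}$$

*Proof.* With the principal square root, the function
$$G(z)=\frac2z\sqrt{\frac{z-1/4}{z-1}}-\frac1z$$
is holomorphic outside $[1/4,1]$, since its singularity at $0$ is removable. It satisfies $zG(z)\to1$ at infinity. Its jump $G(\sigma-i0)-G(\sigma+i0)$ is $2\pi i$ times the density of $\nu$, and its singularity at $1$ is integrable. Cauchy's formula gives $G(z)=\int(z-\sigma)^{-1}d\nu(\sigma)$, so $\nu$ has mass one.

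The density of $\nu$ belongs to $L^{3/2}$, so $\Phi$ is continuous on $\mathbb C\setminus\{0\}$. In the upper half-plane, its derivative in the real direction is $\operatorname{Re}(G(z)+1/z)$. Integrating along horizontal segments and letting their height tend to zero, we find that on $(0,\infty)$ the function $\Phi$ is a primitive of
$$\frac2\xi\sqrt{\max\Big\{\frac{\xi-1/4}{\xi-1},\,0\Big\}}.$$
Hence $\Phi\le\Phi(1)$ on $(0,1]$, and $2(\Phi(a)-\Phi(1))$ is the integral in (9).

To evaluate it, substitute $\rho=\sqrt{(\xi-1)/(\xi-1/4)}$ and write $s=\sqrt{3\kappa+1}$. The integral becomes
$$\int_0^{2/s}\Big(\frac8{1-\rho^2}-\frac8{4-\rho^2}\Big)d\rho=4\log\frac{s+2}{s-2}-2\log\frac{s+1}{s-1},$$
which is $\log(1/\eta_*)$ by (2). ∎

Let $Q:[0,1]\to[1/4,1]$ be the inverse of the distribution function of $\nu$. It is continuous. We can now state the accelerated rate.

**Theorem 3.3.** *Run SME from any $x^1\in\mathbb R^n$ with*
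$$h_k=\frac1{L-(L-\mu)\sigma_k},\qquad\sigma_k=Q(\{k\sqrt2\}).$$
*For every $\eta>\eta_*$ there is a constant $C$, depending only on $\kappa$ and $\eta$, such that for all $k\ge1$,*
$$f(x^{k+1})-f(x^*)\le C\eta^k\,(f(x^1)-f(x^*))$$
*and*
$$\|x^{k+1}-x^*\|_A\le\sqrt{C\eta^k}\,\|x^1-x^*\|_A.$$

*Proof.* The two inequalities are equivalent, and we prove the first. In the variable $\xi=(L-\lambda)/(L-\mu)\in[0,1]$, weights are the nonnegative nondecreasing functions, and
$$1-\frac\lambda L=\frac\xi a,\qquad1-h_j\lambda=\frac{\xi-\sigma_j}{a-\sigma_j}.$$
Fix $k$, put $W_{k+1}=1$, and define continuous weights for $j=k,\dots,1$ by
$$V_j(\xi)=\max_{0\le\xi'\le\xi}\Big(\frac{\xi'-\sigma_j}{a-\sigma_j}\Big)^2W_{j+1}(\xi'),\qquad W_j(\xi)=\frac{\xi^2}{a^2}V_j(\xi).$$
Lemma 2.4 gives $\mathcal E_{W_{j+1}}(e^{j+1})\le\mathcal E_{W_j}(e^j)$ for each $j$. Since $W_1\le V_1(1)$,
$$\Delta(x^{k+1})\le V_1(1)\,\Delta(x^1).$$
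Unwinding the maxima produces points $1\ge\xi_1\ge\dots\ge\xi_k\ge0$ with
$$V_1(1)=\prod_{j=1}^k\Big(\frac{\xi_j-\sigma_j}{a-\sigma_j}\Big)^2\prod_{j=1}^{k-1}\frac{\xi_j^2}{a^2}\le\frac1\delta\exp\sum_{j=1}^k\psi_\delta(\xi_j,\sigma_j)\tag{10}$$
for every $\delta>0$, where
$$\psi_\delta(\xi,\sigma)=\log\Big(\frac{\xi^2}{a^2}+\delta\Big)+\log\Big(\frac{(\xi-\sigma)^2}{(a-\sigma)^2}+\delta\Big).$$

We next choose $\delta$. Let $\epsilon=\frac13\log(\eta/\eta_*)$ and $\Psi_\delta(\xi)=\int\psi_\delta(\xi,\sigma)\,d\nu(\sigma)$. As $\delta\downarrow0$, the continuous functions $\Psi_\delta$ decrease pointwise to $2(\Phi-\Phi(a))$, which equals $-\infty$ at $0$. By Lemma 3.2, the increasing family of relatively open sets $\{\Psi_\delta<\log\eta_*+\epsilon\}$ covers $[0,1]$. By compactness, one of them is all of $[0,1]$. Fix that $\delta$.

By uniform continuity, we can partition $[0,1]$ into intervals $I_1,\dots,I_M$ and pick $\bar\xi_i\in I_i$ so that
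$$\psi_\delta(\xi,\sigma)\le\psi_\delta(\bar\xi_i,\sigma)+\epsilon\quad\text{for }\xi\in I_i,\ \sigma\in[1/4,1].$$
Apply Proposition 3.1 to the $M$ functions $\psi_\delta(\bar\xi_i,Q(\cdot))$. It yields $K\ge0$ such that, for every $i$ and every finite set $J$ of consecutive positive integers,
$$\sum_{j\in J}\psi_\delta(\bar\xi_i,\sigma_j)\le|J|\,(\Psi_\delta(\bar\xi_i)+\epsilon)+K.$$

Because $(\xi_j)$ is monotone, each set $J_i=\{j:\xi_j\in I_i\}$ consists of consecutive integers. Summing over $i$ gives
$$\sum_{j=1}^k\psi_\delta(\xi_j,\sigma_j)\le k(\log\eta_*+3\epsilon)+MK=k\log\eta+MK.$$
By (10), the theorem holds with $C=\exp(MK)/\delta$. The numbers $\delta,M,K$ depend only on $\kappa$ and $\eta$. ∎

The constant $C$ is not explicit. For explicit complexity bounds we put the thresholds in decreasing order, which allows the successive maxima to be replaced by a single one.

**Lemma 3.4.** *Let $h_1\ge\dots\ge h_m\ge0$ and $P(\lambda)=\prod_{k=1}^m(1-h_k\lambda)$, where $m\ge0$. If $W$ and $V$ are weights with $P^2W\le V$, then $\mathcal E_W(e^{m+1})\le\mathcal E_V(e^1)$.*

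*Proof.* For $1\le k\le m+1$, put
$$F_k(\lambda)=W(\lambda)\prod_{j=k}^m(1-h_j\lambda)^2,\qquad W_k(\lambda)=\sup_{\lambda\le\lambda'\le L}F_k(\lambda').$$
Each $W_k$ is a weight, $W_{m+1}=W$, and $W_1\le V$. By Lemma 2.4, it suffices to prove $(1-h_k\lambda)^2W_{k+1}(\lambda)\le W_k(\lambda)$ for $k\le m$. This follows once we show that
$$(1-h_k\lambda)^2F_{k+1}(\lambda')\le\max\{F_k(\lambda),F_k(\lambda')\}\quad\text{for }\lambda\le\lambda'.\tag{11}$$

We use the identity
$$(1-h\lambda')^2-(1-h\lambda)^2=h(\lambda'-\lambda)\big(h(\lambda+\lambda')-2\big).$$
If $h_k(\lambda+\lambda')\ge2$, it shows that the left side of (11) is at most $F_k(\lambda')$. Otherwise $h_j(\lambda+\lambda')<2$ for all $j>k$. Then $F_{k+1}(\lambda')\le F_{k+1}(\lambda)$, and the left side is at most $F_k(\lambda)$. ∎

**Theorem 3.5.** *Let $N\ge1$ and run SME from any $x^1$ with*
$$\frac1{h_k}=\frac{L+\mu}2-\frac{L-\mu}2\cos\frac{(2k-1)\pi}{2N},\qquad k=1,\dots,N.$$
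*Then*
$$f(x^{N+1})-f(x^*)\le4q^{2N}(f(x^1)-f(x^*)),\qquad\|x^{N+1}-x^*\|_A\le2q^N\|x^1-x^*\|_A.$$

*Proof.* The thresholds decrease, and
$$\prod_{k=1}^N(1-h_k\lambda)=T_N\Big(\frac{L+\mu-2\lambda}{L-\mu}\Big)\Big/T_N\Big(\frac{\kappa+1}{\kappa-1}\Big).$$
By (3), this has modulus at most $2q^N$ on $[\mu,L]$. Apply Lemma 3.4 with $W=1$ and $V=4q^{2N}$. ∎

We now remove the need to know $\mu$ and $L$. Given an integer $N\ge1$ and any $\Lambda>0$, an *$(N,\Lambda)$-cycle* from $u$ consists of $N$ iterations of SME from $x^1=u$ with
$$h_k=\frac1{\Lambda\sin^2(k\pi/(2N))}\quad(1\le k<N),\qquad h_N=0.$$
Its output is $u^+=x^{N+1}$. The cycle is *accepted* if $t_N\ge2/\Lambda$. We do not assume $\Lambda\ge\lambda_n$.

**Lemma 3.6.** *An accepted cycle satisfies $\Delta(u^+)\le\Delta(u)/(1+N^2\lambda_1/\Lambda)$.*

*Proof.* Let $W(\lambda)=\max\{1-\lambda/\Lambda,0\}$, which is a weight. Since $h_N=0$ and $t_N\ge2/\Lambda$,
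$$\Delta(u^+)\le\Delta(z^N)=\Delta(x^N)-\frac{t_N}4\|g^N\|^2\le\Delta(x^N)-\frac{\|g^N\|^2}{2\Lambda}\le\mathcal E_W(e^N).$$
By Lemma 3.4 with $m=N-1$, it suffices to show that
$$F(\lambda):=\Big(1-\frac\lambda\Lambda\Big)\prod_{k<N}(1-h_k\lambda)^2\le\frac1{1+\zeta}\quad\text{for }0<\lambda\le\Lambda,\text{ where }\zeta=\frac{N^2\lambda}\Lambda.$$

Write $\lambda=\Lambda\sin^2\varphi$. The function $\sin(2N\varphi)/(N\sin2\varphi)$ is a polynomial of degree $N-1$ in $\lambda$. It equals $1$ at $0$, and its roots are $1/h_1,\dots,1/h_{N-1}$. Therefore
$$F(\lambda)=\frac{\sin^2(2N\varphi)}{4N^2\sin^2\varphi},\qquad-F'(0)=\frac{4N^2-1}{3\Lambda}\ge\frac{N^2}\Lambda.$$

If $\zeta\ge1/3$, then $F(\lambda)\le1/(4\zeta)\le1/(1+\zeta)$. If $\zeta<1/3$, then $\lambda$ is smaller than every root $\theta_i$ of $F$, because $\sin(\pi/(2N))\ge1/N$. Counting roots with multiplicity,
$$F(\lambda)=\prod_i\Big(1-\frac\lambda{\theta_i}\Big)\le\Big(1+\sum_i\frac\lambda{\theta_i}\Big)^{-1}=\frac1{1-\lambda F'(0)}\le\frac1{1+\zeta}.\qquad∎$$

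---

**Adaptive SME**

**Inputs:** $u^1\in\mathbb R^n$ with $\nabla f(u^1)\ne0$. Set $u=u^1$, $N=1$, $\Lambda=R(\nabla f(u^1))$ and $D=+\infty$.

**Step 1.** Run an $(N,\Lambda)$-cycle from $u$, with output $u^+$. If a zero gradient is met, stop and return that point.

**Step 2.** If the cycle is not accepted, discard it, set $\Lambda\leftarrow4\Lambda$, $N\leftarrow2N$, $D\leftarrow+\infty$, and return to Step 1.

**Step 3.** Put $D^+=f(u)-f(u^+)$, then set $u\leftarrow u^+$. If $D^+>D/2$, set $N\leftarrow2N$ and $D\leftarrow+\infty$. Otherwise set $D\leftarrow D^+$. Return to Step 1.

---

**Theorem 3.7.** *For every $u^1$ and every $\varepsilon\in(0,1)$, Adaptive SME finds a point $u$ with*
$$f(u)-f(x^*)\le\varepsilon\,(f(u^1)-f(x^*))$$
*after at most*
$$12\sqrt{\lambda_n/\lambda_1}\,\log_2(32/\varepsilon)$$
*iterations of SME, discarded ones included.*

*Proof.* Put $\zeta=N^2\lambda_1/\Lambda$. By Lemma 3.6, $\Delta(u)$ never increases, and every accepted cycle satisfies
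$$\zeta\,\Delta(u^+)\le D^+\le\Delta(u).\tag{12}$$

We first bound the parameters. A cycle is discarded only if $\Lambda<R(g^N)\le\lambda_n$, so $\Lambda<4\lambda_n$ throughout. If $D<\infty$ in Step 3, the previous cycle was accepted with the same $N$ and $\Lambda$, and (12) gives $D^+\le\Delta(u)\le D/\zeta$. Thus Step 3 doubles $N$ only when $\zeta<2$. Initially $\zeta\le1$, and Step 2 leaves $\zeta$ unchanged. Hence $\zeta<8$ throughout. With $B=\sqrt{32\lambda_n/\lambda_1}$, we obtain
$$N<B,\qquad\zeta>8N^2/B^2.$$

Fix a value of $N$, and let $m$ be the number of cycles of that length which start from a point with $\Delta(u)>\varepsilon\Delta(u^1)$. These cycles are consecutive and share the same $\Lambda$. If $m\ge2$, the first $m-1$ of them are accepted and do not double $N$. The last of those $m-1$ cycles therefore has $D^+\le2^{2-m}\Delta(u^1)$, and (12) gives $\varepsilon<2^{2-m}/\zeta$. In all cases,
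$$m\le1+\log_2(1/\varepsilon)+2\log_2(B/N).$$

List the powers of two in $[1,B)$ as $N_0>N_1>\cdots$. Then $2^{-i-1}B\le N_i<2^{-i}B$, so the total number of iterations is at most
$$\sum_{i\ge0}2^{-i}B\big(1+\log_2(1/\varepsilon)+2(i+1)\big)=2B\log_2(32/\varepsilon).$$
It remains to note that $2\sqrt{32}<12$. ∎

We finish by placing $\eta_*$ between the rate of the level-curve ellipse and the limit for all ellipses.

**Proposition 3.8.** *For every $\kappa>1$, we have $\eta_*<\eta_0$ and $\eta_*\le q^{2\sqrt3}$.*

*Proof.* Let $s=\sqrt{3\kappa+1}$, $X=s^3$ and $Y=3s^2-4=9\kappa-1>8\kappa$. Then $X-Y=(s-2)^2(s+1)$ and $X+Y=(s+2)^2(s-1)$. Hence $\sqrt{\eta_*}=(X-Y)/(X+Y)$ and $X^2-Y^2=27\kappa(\kappa-1)^2$. Since $X>Y$,
$$\frac1{\sqrt{\eta_*}}-1=\frac{2Y(X+Y)}{X^2-Y^2}>\frac{256\,\kappa}{27(\kappa-1)^2}>\frac{8\kappa}{(\kappa-1)^2}=\frac1{\sqrt{\eta_0}}-1.$$
For the second claim, use $\xi-1/4\ge3\xi/4$ in (9):
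$$\log\frac1{\eta_*}\ge2\sqrt3\int_1^a\frac{d\xi}{\sqrt{\xi(\xi-1)}}=2\sqrt3\,\log\frac1q.\qquad∎$$

The following lower bounds are known in substance [4, 5, 15]. We include the argument to make the comparison complete.

**Proposition 3.9.** *For each $k\ge1$, there are a quadratic with $\lambda_1=\mu$, $\lambda_n=L$ and a starting point such that $\Delta(x^{k+1})\ge q^{4k}\Delta(x^1)$ for every choice of admissible ellipses. There are also such a quadratic in $\mathbb R^3$ and a starting point for which the method of [1] gives $\Delta(x^{k+1})=\eta_0^k\Delta(x^1)$ for all $k$.*

*Proof.* Let $\ell(\lambda)=(L+\mu-2\lambda)/(L-\mu)$. For $m\ge2$, take $A=\operatorname{diag}(\theta_0,\dots,\theta_m)$ with $\ell(\theta_i)=\cos(i\pi/m)$. Choose $x^1$ so that the squared coordinates of $g^1$ are $\frac12,1,\dots,1,\frac12$. Put $p=(T_m\circ\ell)/T_m(\ell(0))$, so that $p(\theta_i)=(-1)^i/T_m(\ell(0))$.

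By the discrete orthogonality of cosines, $p(A)g^1$ is orthogonal to $\mathcal K_m=\operatorname{span}\{g^1,\dots,A^{m-1}g^1\}$. Hence $x^*+p(A)e^1$ minimizes $f$ on $x^1+\mathcal K_m$, and by (3),
$$\min_{x^1+\mathcal K_m}\Delta=T_m(\ell(0))^{-2}\Delta(x^1)\ge q^{2m}\Delta(x^1).$$
By ME1 and induction, $x^{k+1}\in x^1+\mathcal K_{2k}$. Taking $m=2k$ proves the first claim.

For $m=2$, we have $\Pi_1=x^1+\mathcal K_2$ and $T_2(\ell(0))^{-2}=\eta_0$. The squared coordinates of $g^2=p(A)g^1$ are proportional to those of $g^1$, so the same computation applies at every iteration. ∎

Together, Theorem 3.7 and Proposition 3.9 show that for $\kappa\ge2$ and $\varepsilon\le1/2$, the best dimension-free complexity obtainable with admissible ellipses has order $\sqrt\kappa\log(1/\varepsilon)$.

## 4 Numerical comparison of the rates

The table evaluates the three worst-case rates from their formulas. It does not report runs of the algorithms.

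| $\kappa$ | Level-curve ellipse, $\eta_0$ | Stretched ellipse, $\eta_*$ | Lower bound, $q^4$ |
|---|---|---|---|
| 5 | 0.0816 | 0.0343 | 0.0213 |
| 100 | 0.8548 | 0.4988 | 0.4481 |
| 1000 | 0.9842 | 0.8032 | 0.7764 |
| 50000 | 0.9997 | 0.9695 | 0.9649 |

The last row has the condition number of the large instances in [1]. The three rates there correspond to about 7200, 74 and 64 iterations per decimal digit of $f(x^k)-f(x^*)$.

## 5 Concluding remarks

The freedom left by ME1–ME3 is enough to accelerate the method of ellipcenters on quadratics. We now show that, with a simple safeguard, the gain persists asymptotically for more general functions.

**Theorem 5.1.** *Let $f$ be strongly convex with Lipschitz gradient, and twice differentiable at $x^*$ with Hessian $A$. Fix $h_1,\dots,h_N$. Suppose that these $N$ iterations of SME multiply $f_0(e)=\frac12\|e\|_A^2$ by at most $\Gamma$, from every starting point.*

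*Starting from any $u^1$, define $u^{j+1}$ by running the $N$ iterations on $f$ from $x^1=u^j$ and keeping whichever of $z^1$ and $x^{N+1}$ has the smaller value of $f$. Then $u^j\to x^*$ and, unless $x^*$ is reached,*
$$\limsup_{j\to\infty}\frac{\Delta(u^{j+1})}{\Delta(u^j)}\le\Gamma.$$

*Proof.* Let $\mu_f$ and $L_f$ be the strong convexity and Lipschitz constants. The quadratic upper and lower bounds on $f$ give $2/L_f\le t_k\le2/\mu_f$. As in [2, Section 4],
$$\Delta(z^1)\le\Delta(x^1)-\frac{\mu_f}8t_1^2\|g^1\|^2\le\Big(1-\frac{\mu_f^2}{L_f^2}\Big)\Delta(x^1).$$
Hence $u^j\to x^*$.

For $\epsilon>0$, put $f_\epsilon(e)=\Delta(x^*+\epsilon e)/\epsilon^2$. These functions share the constants $\mu_f,L_f$. As $\epsilon\to0$, they converge to $f_0$, together with their gradients, uniformly on bounded sets. For $\epsilon\ge0$, let $S_\epsilon$ denote one iteration of SME on $f_\epsilon$ with a fixed threshold $h$. The scalars $t,\gamma,\omega,v$ are invariant under this rescaling, so
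$$S_\epsilon(\rho e)=\rho\,S_{\rho\epsilon}(e)\quad\text{for }\rho>0.\tag{13}$$
We claim that $\epsilon_i\to0$ and $e_i\to e$ imply $S_{\epsilon_i}(e_i)\to S_0(e)$.

Assume first that $e\ne0$, and use the subscript $i$ for quantities computed from $f_{\epsilon_i}$ at $e_i$. The steps $t_i$ lie in $[2/L_f,2/\mu_f]$, and each cluster point $t$ solves $f_0(e-tAe)=f_0(e)$, which has a single positive solution. Thus $t_i,z_i,\gamma_i,w_i,\omega_i,d_i$ converge to the corresponding quantities for $f_0$ at $e$. There are two cases.

- If $w\ne0$, then $d\ne0$ and $\underline v_i\to\underline v$. The functions $v\mapsto f_{\epsilon_i}(z_i+vd_i)$ are uniformly strongly convex for large $i$ and converge locally uniformly. Their constrained minimizers therefore converge, as claimed.
- If $w=0$, then $S_0(e)=z=0$ and $d_i\to0$. By (4), $0\le\underline v_i\le h/2$, so
$$\frac{\mu_f}2\|S_{\epsilon_i}(e_i)\|^2\le f_{\epsilon_i}(z_i+\underline v_id_i)\to0.$$

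If $e=0$, apply (13) with $\rho=\|e_i\|$ to the nonzero $e_i$. The vectors $S_{\epsilon_i\|e_i\|}(e_i/\|e_i\|)$ are bounded, by the case already proved and compactness of the unit sphere. Hence $S_{\epsilon_i}(e_i)\to0$, which proves the claim.

Now put $\epsilon_j=\|u^j-x^*\|$. Pass to a subsequence that realizes the upper limit and along which $(u^j-x^*)/\epsilon_j$ converges to a unit vector $e$. Applying the claim $N$ times, we see that $\Delta(x^{N+1})/\Delta(u^j)$ converges to the corresponding ratio for $f_0$ started at $e$. That ratio is at most $\Gamma$, and $\Delta(u^{j+1})\le\Delta(x^{N+1})$. ∎

Suppose that $[\mu,L]$ contains the spectrum of $\nabla^2f(x^*)$, and let $\eta>\eta_*$. Theorem 3.3, applied with a rate between $\eta_*$ and $\eta$, allows $\Gamma=\eta^N$ for large $N$. The asymptotic rate per iteration can thus be made arbitrarily close to $\eta_*$. The corresponding bound in terms of $\kappa$ in [4, Theorem 5.1] is $\eta_0$, for a method that uses no spectral bounds.

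Our results have limitations. Unlike the method of [1], SME may increase $f$ at individual iterations. The analysis assumes exact arithmetic, and the decreasing thresholds of Theorems 3.5 and 3.7 put the longest steps first, an order known to be numerically unstable for Young's method. On quadratics, conjugate gradient attains the rate $q^4$ per two products with $A$ and so keeps a better guarantee. We do not know whether some choice of ellipses closes the gap between $\eta_*$ and $q^4$, or whether ME can be accelerated globally on smooth strongly convex functions.

## References

[1] R. Behling, R. Corrêa Aquines, E. Ferreira Zanatta, V. Guigues. Introducing the method of ellipcenters, a new first order technique for unconstrained optimization. arXiv:2509.15471, 2025.

[2] R. Behling, R. Corrêa Aquines, E. Ferreira Zanatta, V. Guigues. The method of ellipcenters for strongly convex minimization. arXiv:2605.12820, 2026.

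[3] R. Behling, V. Guigues, H. Oviedo. The method of ellipcenters with momentum and relaxation for convex quadratic minimization. arXiv:2608.29454, 2026.

[4] Y. Bello-Cruz. The method of ellipcenters for strongly convex functions. arXiv:2604.21132, revised version, 2026.

[5] G. E. Forsythe. On the asymptotic directions of the $s$-dimensional optimum gradient method. *Numer. Math.* 11, 1968.

[6] D. Young. On Richardson's method for solving linear systems with positive definite matrices. *J. Math. and Phys.* 32, 1953.

[7] C. C. Gonzaga, R. M. Schneider. On the steepest descent algorithm for quadratic functions. *Comput. Optim. Appl.* 63, 2016.

[8] L. Pronzato, A. Zhigljavsky. Gradient algorithms for quadratic optimization with fast convergence rates. *Comput. Optim. Appl.* 50, 2011.

[9] J. M. Altschuler, P. A. Parrilo. Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule. Preprint, 2024.

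[10] A. Frommer, K. Lund, M. Schweitzer, D. B. Szyld. The Radau–Lanczos method for matrix functions. *SIAM J. Matrix Anal. Appl.* 38, 2017.

[11] G. G. Lorentz. Approximation by incomplete polynomials (problems and results). In *Padé and Rational Approximation*, Academic Press, 1977.

[12] E. B. Saff, V. Totik. *Logarithmic Potentials with External Fields*. Springer, 1997.

[13] T. Alamo, D. Limon, P. Krupa. Restart FISTA with global linear convergence. *European Control Conference*, 2019.

[14] L. Kuipers, H. Niederreiter. *Uniform Distribution of Sequences*. Wiley, 1974.

[15] A. S. Nemirovsky, D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
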